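# Karmarkar with an Arbitrary Linearization of the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morshedi and Tapia (1987) obtained the Karmarkar algorithm by applying successive linear programming (SLP) to the squared-slack form of a linear program, using one particular linear approximation to the unit sphere. In this work we let the approximation change arbitrarily from one iteration to the next. We consider problems in Karmarkar's form, with $n$ variables and optimal value zero, and trust-region radii at most $1/4$. An approximation amounts to a vector of positive weights with sum one.

Suppose that the weights lie between $1/R$ and $K/n$, with $K<5$ fixed. We show that the method, started at the center with a suitable radius of order $R^{-1/2}$, reduces the objective by a factor $\varepsilon$ in $O(R\log(n/\varepsilon))$ iterations, although its directions can increase Karmarkar's potential function. The number five is sharp. A polynomial bound survives at $K=5$, while for every $K>5$ there are problems and weights, with $R=O(n)$, for which no choice of radii gives convergence. Writing the linearized constraint as an inequality removes the restriction on $K$. The orders $R$ and $R^{-1/2}$ cannot be improved. Finally, for the inequality form with a constant radius, we characterize the polynomial members of a class of componentwise approximations. Among weights proportional to $x_i^p$ with $p<1$, only Karmarkar's choice $p=0$ is polynomial with a constant radius, in either form.

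## 1. Preliminaries.

Consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=0,\quad e^Tx=1,\quad x\ge0, \tag{1.1}$$

where $x\in\mathbb R^n$ and $e=(1,\dots,1)^T$. As in Karmarkar (1984), we assume that the optimal value is zero and that a feasible $x_0>0$ with $c^Tx_0>0$ is given. Then $c^Tx>0$ at every positive feasible point. We let $x^*$ denote a solution and $\|\cdot\|$ the 2-norm.

The substitution $x=y^2$, understood componentwise, turns $e^Tx=1$ into the unit sphere. An SLP method must replace this sphere by a hyperplane

$$a^T(y'-y)=0 \tag{1.2}$$

through the current point $y$. Morshedi and Tapia (1987) showed that $a_i=1/y_i$ gives the Karmarkar algorithm, and that the Taylor choice $a_i=y_i$ gives its affine-scaling variant. In their Section 7 they observe that the feasible sets of the affine-scaling subproblems lose compactness in the limit, and for this reason they doubt that a worst-case analysis of that variant is possible. In their Section 10 they leave open how the Karmarkar approximation compares with others.

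This suggests the question that we study. *Is uniform compactness of the subproblems, by itself, enough to make the method polynomial?*

Section 4 shows that it is, provided that no variable receives more than five times its share of the weight or that (1.2) is written as an inequality. Sections 5 and 6 show that this answer is sharp, and Section 7 gives a converse. Earlier work is discussed in Section 9.

## 2. The Squared-Slack Variable SLP Method with a General Approximation.

**Algorithm.** Given a feasible point $x_0>0$

> **begin**
>
> $x=x_0$
>
> **do** until convergence
>
> > $y=\sqrt x,\quad E=\operatorname{diag}(y)$
> >
> > Choose $a>0$, and then $\delta\in(0,1/4]$
> >
> > Compute $\hat y$ as the solution of
> >
> > minimize $c^TEy'$ subject to $AEy'=0$, $\ a^T(y'-y)=0$, $\ \|E^{-1}(y'-y)\|\le\delta/2$
> >
> > $x=E(2\hat y-y)/e^TE(2\hat y-y)$
>
> **end do**
>
> **end**

We call this the *equality form*. The *inequality form* uses $a^T(y'-y)\ge0$ instead, and so linearizes the constraint $e^Ty^2\ge1$.

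Let $D=\operatorname{diag}(x)$, $u=2E^{-1}(y'-y)$ and $w=Ea/a^Ty$. The *weights* $w_i$ are positive and sum to one. The subproblem and the update become

$$\text{minimize } c^TDu\quad\text{subject to}\quad ADu=0,\quad w^Tu=0\ \ (\text{or}\ \ge0),\quad\|u\|\le\delta, \tag{2.1}$$

$$x_+=D(e+u)/e^TD(e+u). \tag{2.2}$$

The Karmarkar approximation is $w=e/n$, and the Taylor approximation is $w=x$.

We attach two numbers to an approximation. Its *extent* is $1/\min_iw_i$, and its *concentration* is $n\max_iw_i$. The extent is the largest coordinate attained on the simplex $\{x'\ge0:w^Tx'=1\}$, to which the approximation confines $e+u$. Uniform compactness therefore means bounded extent. The Karmarkar approximation has extent $n$ and concentration one, the least possible values.

## 3. The Step and a Merit Function.

Let $V$ be the null space of $AD$ and let $P$ be the orthogonal projector onto $V$. Observe that $e\in V$, so that $e^TPw=1$. Define

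$$g=\frac{PDc}{c^Tx},\qquad \lambda=\frac{g^TPw}{\|Pw\|^2},\qquad d=\lambda Pw-g,\qquad\gamma=\|d\|.$$

For the inequality form, replace $\lambda$ by $\max(\lambda,0)$ before forming $d$. The two forms take the same step whenever the quotient above is nonnegative.

**LEMMA 3.1.** *We have $\gamma>0$, and the solution of (2.1) is $u=\delta d/\gamma$. Moreover,*

$$g^Td=-\gamma^2,\qquad e^Td=\lambda-1,\qquad |1-\lambda|\le\sqrt n\,\gamma, \tag{3.1}$$

$$v^Td=\lambda w^Tv-g^Tv\quad\text{for all } v\in V. \tag{3.2}$$

*Proof.* On $V$ the objective of (2.1) is a positive multiple of $g^Tu$. The vector $d$ is the projection of $-g$ onto the subspace or half-space of feasible directions. This gives $g^Td=-\gamma^2$ and, if $d\ne0$, the formula for $u$. Equation (3.2) is immediate. The choice $v=e$ gives the rest of (3.1), since $g^Te=1$.

If $d=0$, then $\lambda=1$, and (3.2) with $v=D^{-1}x^*$ gives $w^TD^{-1}x^*=0$. This is impossible because $w>0$. ∎

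We measure progress by

$$\Phi(x)=c^Tx\,\sum_i\frac{x_i^*}{x_i}.$$

The algorithm never evaluates $\Phi$. This function is unchanged when $x$ is multiplied by a positive scalar, and at positive feasible points

$$c^Tx\le\Phi(x)\le c^Tx/\min_ix_i. \tag{3.3}$$

Let $z=D^{-1}x^*/e^TD^{-1}x^*$ and $t=w^Tz$. Then $t$ is a convex combination of the weights. Since $z\in V$ and $g^Tz=0$, equation (3.2) gives $z^Td=\lambda t$. Using $1/(1+u_i)=1-u_i+u_i^2/(1+u_i)$, we obtain

$$\frac{\Phi(x_+)}{\Phi(x)}=(1-\delta\gamma)\Big(1-\frac{\delta\lambda t}{\gamma}+S\Big),\qquad S=\sum_i\frac{z_iu_i^2}{1+u_i}\le\frac43\delta^2. \tag{3.4}$$

Both factors are positive. The first-order decrease in $\log\Phi$ is $\delta(\gamma+\lambda t/\gamma)$.

## 4. Convergence Results.

Suppose that all approximations have extent at most $R$, so that $R\ge n$. For the inequality form let $\sigma=1$. For the equality form suppose also that all approximations have concentration at most $K\le5$, and let

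$$\sigma=\max\Big\{\frac{5-K}{4},\ \frac{n}{5R}\Big\}.$$

In either case $0<\sigma\le1$.

**LEMMA 4.1.** *Under these assumptions, $\gamma+\lambda t/\gamma\ge\sigma/\sqrt R$ for every convex combination $t$ of the weights.*

*Proof.* First let $\lambda\ge0$, and put $\gamma'=\sqrt R\,\gamma$. By (3.1), $\gamma'\ge1-\lambda$. Since $t\ge1/R$,

$$\sqrt R\,(\gamma+\lambda t/\gamma)\ge\gamma'+\lambda/\gamma'.$$

If $\gamma'\ge1$ we are done. Otherwise the right-hand side is at least $\gamma'+\lambda\ge1$.

Now let $\lambda<0$, which happens only in the equality form. Put $Q=n\|w\|^2$. Since $w^Td=0$, we have $\lambda-1=(e-w/\|w\|^2)^Td$. By the Cauchy–Schwarz inequality,

$$4|\lambda|\le(1-\lambda)^2\le n(1-1/Q)\gamma^2.$$

As $t\le K/n$, it follows that

$$|\lambda|t\le\frac K4\Big(1-\frac1Q\Big)\gamma^2. \tag{4.1}$$

Since $Q\le K$, the coefficient of $\gamma^2$ is at most $1-(5-K)/4$. Also, $\sum_i(w_i-1/R)(5/n-w_i)\ge0$ gives $Q\le5-4n/R$, so the coefficient is at most $1-n/(5R)$. Hence $\gamma+\lambda t/\gamma\ge\sigma\gamma$. Finally, $\gamma\ge1/\sqrt n\ge1/\sqrt R$ by (3.1). ∎

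**THEOREM 4.2.** *Let the approximations be chosen in any manner subject to the assumptions above. If the radii satisfy $\delta_j\le\sigma/(4\sqrt R)$, then*

$$c^Tx_k\le\frac{c^Tx_0}{\min_i(x_0)_i}\exp\Big(-\frac{2\sigma}{3\sqrt R}\sum_{j<k}\delta_j\Big).$$

*In particular, if $x_0=e/n$ and $\delta_j=\sigma/(4\sqrt R)$, then $c^Tx_k\le\varepsilon\,c^Tx_0$ for all*

$$k\ge6\sigma^{-2}R\log(n/\varepsilon).$$

*Proof.* By (3.4) and Lemma 4.1,

$$\log\frac{\Phi(x_+)}{\Phi(x)}\le-\frac{\delta\sigma}{\sqrt R}+\frac43\delta^2\le-\frac{2\delta\sigma}{3\sqrt R}.$$

Sum over the iterations and use (3.3). ∎

*Remark.* Suppose that at every iteration an adversary multiplies each coefficient of the Karmarkar approximation by a number in $[1,4]$. Then $K=4$ and $R=4n$ are admissible, and Karmarkar's iteration bound $O(n\log(n/\varepsilon))$ is retained.

*Remark.* The directions covered by Theorem 4.2 need not decrease Karmarkar's potential function $n\log c^Tx-\sum_i\log x_i$. Its derivative along $Dd$ is $1-\lambda-n\gamma^2$. For $A=0$, $c=(3,1,0)^T$, $x=e/3$ and $w=(.85,.14,.01)^T$, this derivative is approximately $+.047$.

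## 5. The Role of the Number Five.

**THEOREM 5.1.** *For every $K>5$ there is a constant $C$ with the following property. For infinitely many $n$ there are a problem (1.1), a starting point, and a rule that chooses each approximation from the preceding iterations, such that*

*(i) every approximation has concentration at most $K$ and extent at most $Cn$;*

*(ii) the equality form satisfies $\inf_kc^Tx_k>0$ for every choice of radii in $(0,1/4]$.*

Inequality (4.1) is nearly tight for $K=5$ when one fifth of the variables carry almost all the weight and $\lambda$ is close to $-1$. We construct a loop that passes through this situation, loses ground there, and returns with almost no gain.

**The problem.** Fix $\bar\tau\in(1,K/5)$ and a rational $\Delta\in(0,1/4]$ such that

$$2\beta:=\bar\tau(1-\Delta^2)-1>0.$$

Put $\rho=2(p+q-\Delta)$ and define five affine functions of $(p,q)$:

$$\ell_1=1+2p,\quad\ell_2=1+p+\rho,\quad\ell_3=1+p-\rho,\quad\ell_4=p,\quad\ell_5=q.$$

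They satisfy

$$\ell_2+\ell_3-\ell_1=1,\qquad\ell_1+2\ell_3+4\ell_5=3+4\Delta. \tag{5.1}$$

All five are positive on the open triangle $T=\{\ell_3,\ell_4,\ell_5>0\}$.

Let $\mu=(1,2,2,m,m)$, where $m>0$ is a small rational number with $(5+2m)\bar\tau<K$. Let $N$ be a large integer for which $Nm$ is an integer. The problem has $N\mu_j$ variables equal to $h\ell_j(p,q)$ for each $j$, and one further variable $r$. Thus $n=(5+2m)N+1$, and the null space of $A$ has the four linear coordinates $(h,hp,hq,r)$. The objective is $h$.

By (5.1), $h\ge0$ on the feasible set, and $h=0$ at the point where $r=1$. At positive feasible points,

$$c^Tx=\Big(N\sum_j\mu_j\ell_j+r/h\Big)^{-1}. \tag{5.2}$$

It is therefore enough to keep $r/h$ bounded.

**The approximations.** A *control* is a pair $(W,\tau)$, where $W\in\mathbb R^5$ satisfies $0\le W_j\le\mu_j$ and $\sum_j W_j=1$, and $0\le\tau\le\bar\tau$. Before normalization, it gives the weight $W_j/(N\mu_j)$ to each variable of group $j$ and the weight $\tau/N$ to $r$. Zero weights will be removed at the end.

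**The limiting equation.** The relative changes of the five quantities $h\ell_j$ form the space $U\subset\mathbb R^5$ spanned by $e$, $\partial_p\log\ell$ and $\partial_q\log\ell$. For $v\in U$, the corresponding relative change of $h$ is, by (5.1),

$$\chi(v)=\ell_2v_2+\ell_3v_3-\ell_1v_1.$$

Put $\langle v,v'\rangle=\sum_j\mu_jv_jv_j'$. Let $f_j$ be the common component of $Nd$ in group $j$, and absorb the normalization of the weights into $\lambda$. By (3.2), the component of $Nd$ belonging to $r$ is $\lambda\tau$, and $f\in U$ and $\lambda$ are determined by

$$\langle f,v\rangle=\lambda W^Tv-\chi(v)\quad(v\in U),\qquad W^Tf+\lambda\tau^2/N=0. \tag{5.3}$$

Apart from the normalization in (2.2), one iteration is an Euler step, in the coordinates $(h,hp,hq,r)$, for

$$(\log h\ell_j)'=f_j,\qquad(\log r)'=\lambda\tau. \tag{5.4}$$

The length of the time step is $\delta/(N\gamma)\le\delta\,(N\langle f,f\rangle)^{-1/2}$.

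By the *limiting equation* we mean (5.4) with the term $\lambda\tau^2/N$ dropped from (5.3). Its motion in $(p,q)$ depends only on $W$. Put $\Psi=\sum_jW_j\log\ell_j$. Taking $v=f$ in (5.3) gives

$$\Psi'=-(\log h)'=\langle f,f\rangle,\qquad(\log(r/h))'=\Psi'+\lambda\tau. \tag{5.5}$$

If $\partial$ is $\partial_p$ or $\partial_q$, then (5.3) also gives

$$\partial\Psi=\langle f,\ \partial\log\ell-(\partial\Psi)e\rangle. \tag{5.6}$$

Hence $f$ vanishes exactly at the critical points of the concave function $\Psi$. Since $\langle f,f\rangle=-\chi(f)$, the vector $f$ is bounded on $T$ for fixed $m$, and so is $(\log p)'=f_4-\chi(f)$.

**LEMMA 5.2.** *If $m$ is small enough, there is a closed disc $B\subset T$ with the following property. From each point of $B$, some piecewise constant control steers the limiting equation to the interior of $B$ in finite time, with $f\ne0$ throughout, and decreases $\log(r/h)$ by at least $\beta\Delta/2$.*

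*Proof.* We choose first a small $\varepsilon>0$, then $m$ much smaller than $\varepsilon^2$, and then a small $p_0>0$. Constants in $O(\cdot)$ depend only on $\Delta$. The disc $B$ has center $(p_0,m/2)$ and lies in $\{0<p<2p_0,\ m/3<q<m\}$. By the *cost* of a stage we mean its increase in $\log(r/h)$. When $\tau=0$, the cost is the increase in $\Psi$, by (5.5).

*Stage 1: along the side $p=0$.* Use $W=(1-\varepsilon,\varepsilon,0,0,0)$ and $\tau=0$. Then $\Psi$ is increasing in both $p$ and $q$. Choose $p_1\in(0,m]$ with $\Psi(p_1,m/4)<\Psi(0,m/3)$, and consider the rectangle

$$0<p\le p_1,\qquad m/4\le q\le\Delta.$$

On it $\partial_q\Psi=2\varepsilon/\ell_2$ is bounded away from zero and $\partial_q\log\ell$ is bounded. By (5.6), $\langle f,f\rangle$ is bounded away from zero. The trajectory therefore leaves the rectangle within a time bounded independently of $p_0$.

Since $(\log p)'$ is bounded, we have $0<p<p_1$ throughout this time if $p_0$ is small. Since $\Psi$ increases, the exit cannot be through $q=m/4$. The stage thus ends with $q=\Delta$ and $0<p<m$, at cost $O(\varepsilon)$.

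*Stage 2: across the triangle.* Use $W=(1,0,0,0,0)$. Then $h\ell_1$ is constant, and $p$ increases because $\Psi=\log(1+2p)$. The choice $v=\partial_q\log\ell$ in (5.3) gives

$$4f_2/\ell_2-4f_3/\ell_3+mf_5/q=0.$$

Hence $(4/\ell_2-4/\ell_3+m/q)/h$ is constant. Multiplying by $h\ell_1$, we find that

$$\ell_1\Big(\frac mq-\frac{8\rho}{\ell_2\ell_3}\Big) \tag{5.7}$$

is constant. Its initial value is $O(m)$. Consequently $|\rho|=O(m/\varepsilon)\le\varepsilon$ as long as $q\ge\varepsilon$.

Since $q=\Delta-p+\rho/2$, we then have $q\ge3\varepsilon/2$ while $p\le\Delta-2\varepsilon$, so $q$ cannot fall to $\varepsilon$. The trajectory stays in a compact subset of $T$ without critical points, and therefore reaches $p=\Delta-2\varepsilon$. We stop there, with $3\varepsilon/2\le q\le5\varepsilon/2$.

Take $\tau=0$ until $p=\varepsilon$, at cost $O(\varepsilon)$, and take $\tau=\bar\tau$ afterwards. The components $v_1,v_2,v_3$ are free coordinates on $U$, so the limiting system (5.3) remains nonsingular at $m=0$. For $m=0$ and $\rho=0$ its solution is

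$$\lambda=-(1+2p),\qquad f_1=0,\qquad f_2=f_3=-(1+p)/2.$$

In that case (5.5) gives

$$\frac{(\log(r/h))'}{\Psi'}=1-\bar\tau\frac{1+2p}{(1+p)^2}\le1-\bar\tau(1-\Delta^2)=-2\beta.$$

By continuity near the compact segment $\{\rho=0,\ \varepsilon\le p\le\Delta-2\varepsilon\}$, this quotient is at most $-\beta$ along our trajectory when $m$ is small. Thus $\log(r/h)$ falls by at least

$$\beta\log\frac{1+2\Delta-4\varepsilon}{1+2\varepsilon}\ge\beta\Delta.$$

*Stage 3: back along the side $q=0$.* Let $\tau=0$. By (5.1),

$$\nu(p,q)=(\ell_1,\,0,\,2\ell_3,\,0,\,4\ell_5)/(3+4\Delta)$$

is a probability vector. For $0<s\le\Delta$ use $W=\nu(s,m/2)$, which is admissible because $W_5<m$. The only critical point of $\Psi$ is then its maximizer $(s,m/2)$, and

$$H_s(p,q):=\Psi(s,m/2)-\Psi(p,q)=\sum_{j=1,3,5}W_j\log\frac{W_j}{\nu_j(p,q)}\ge\frac{(p-s)^2}2.$$

The last step follows from Pinsker's inequality $H_s\ge\frac12\|W-\nu\|_1^2$. Also, $H_s\to\infty$ as $\ell_3\to0$ or $q\to0$. A trajectory that starts with $H_s<s^2/2$ therefore stays in a compact subset of $T$ and converges to $(s,m/2)$. Its cost is at most the initial value of $H_s$.

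First take $s=\Delta$. At the end of Stage 2 the terms $j=1,3$ of $H_\Delta$ are $O(\varepsilon)$ and the term $j=5$ is negative. So we can come arbitrarily close to $(\Delta,m/2)$ at cost $O(\varepsilon)$.

Next lower $s$ from $\Delta$ to $p_0$ in $J$ equal steps, waiting each time until the trajectory is very close to the current maximizer. Since $H_s(s',m/2)=O((s-s')^2)$, each step starts with $H_s=O(J^{-2})$, which is less than $p_0^2/2$ for large $J$. The total cost of these steps is $O(1/J)\le\varepsilon$, and we end in the interior of $B$. No step starts at its own equilibrium, so $f\ne0$ throughout.

The three stages together cost at most $-\beta\Delta+O(\varepsilon)\le-\beta\Delta/2$. ∎

*Proof of Theorem 5.1.* Fix $m$ and $B$ as in Lemma 5.2. For a small $\kappa>0$, replace each control $(W,\tau)$ by

$$\big((1-\kappa)W+\kappa\mu/(5+2m),\ \max(\tau,\kappa)\big).$$

At each iteration use the control belonging to the time accumulated so far in the current loop.

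Take a point of $B$ and its control from Lemma 5.2. Along its trajectory $f$ is bounded away from zero. Near that trajectory the time steps are therefore $O(N^{-1/2})$, whatever the radii. We now use continuous dependence on the data and the convergence of Euler's method with variable steps. For $\kappa$ small and $N$ large, they show that the iterates starting in a neighborhood of this point follow the trajectory, return to $B$, and decrease $\log(r/h)$ by at least $\beta\Delta/4$. The initial values of $h$ and $r$ play no part, since they do not occur in (5.3).

Finitely many such neighborhoods cover $B$, so one value of $\kappa$ serves for all points of $B$ and all large $N$. Start in $B$ and repeat the loop. Each completed loop decreases $\log(r/h)$, and its increase within a loop is uniformly bounded. Hence $r/h$ is bounded, even if the radii are so small that some loop is never completed. Statement (ii) follows from (5.2).

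Every weight is at most $\bar\tau/N$, so the concentration is at most $(5+2m+1/N)\bar\tau\le K$ for large $N$. Every weight is at least $\kappa/((5+2m)(N+\bar\tau))$, so the extent is $O(n)$. This proves (i). ∎

## 6. The Role of the Extent.

For $K\le4$, Theorem 4.2 uses a radius of order $R^{-1/2}$ and an iteration count proportional to $R$. Both orders are forced by the problem

$$\text{minimize } x_3+x_4\quad\text{subject to}\quad x_1-x_2=x_3-x_4,\quad e^Tx=1,\quad x\ge0. \tag{6.1}$$

Here $n=4$, so every approximation has concentration at most four.

**THEOREM 6.1.** *There is an absolute constant $C$ such that, for every large $R$, some rule $x\mapsto w$ of extent at most $R$ has the following properties on (6.1), with $x_0=e/4$ and either form of the algorithm.*

*(i) For every choice of radii in $(0,1/4]$, we have $c^Tx_k\ge c^Tx_0/4$ for all $k\le R/C$.*

*(ii) If all radii lie in $[C/\sqrt R,\,1/4]$, then $c^Tx_k\ge c^Tx_0/4$ for all $k$.*

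*Proof.* Put $F=x_3+x_4$. Then $\Phi=F(1/x_1+1/x_2)/2$ and $\Phi(x_0)=2$. Call $x$ *balanced* if $|x_3-x_4|\le F/4$, that is, if $3/5\le x_3/x_4\le5/3$. At balanced points take

$$w=\Big(1-\frac2R\Big)\frac{(0,0,x_3,x_4)^T}{F}+\frac{(1,1,0,0)^T}{R}+\eta b,\qquad b=(0,0,1,-1)^T,$$

where $\eta=R^{-1/2}$ if $x_3\le x_4$ and $\eta=-R^{-1/2}$ otherwise. Elsewhere take $w=e/4$.

At balanced points $Pw=g+\eta Pb+O(1/R)$ and $1/2\le\|g\|\le1$. Hence

$$\lambda=1+O(R^{-1/2}),\qquad d=\eta v+O(1/R), \tag{6.2}$$

where $v$ is the projection of $b$ onto

$$V\cap g^\perp=\{v:\ x_1v_1-x_2v_2=2x_3v_3=-2x_4v_4\}.$$

In particular, the two forms agree.

We claim that the successor of a balanced point with $F\ge1/8$ is balanced. If $x_1+x_2<1/10$, then at the successor $|x_3-x_4|\le x_1+x_2\le\frac53\cdot\frac19F<F/4$.

Otherwise suppose, by symmetry, that $x_1\ge1/20$. The vector $(2/x_1,0,1/x_3,-1/x_4)^T$ lies in $V\cap g^\perp$, has bounded norm, and has inner product at least $2$ with $b$. So $b^Tv=\|v\|^2$ is bounded away from zero, and $u_3-u_4$ has the sign of $\eta$ by (6.2). The ratio $x_3/x_4$ therefore moves in the direction of one, by a factor of at most $5/3$. This proves the claim.

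Let $Z$ be the compact set of positive balanced points with $F\ge1/8$ and $\Phi\le2$. On $Z$ the vector $v$ is continuous and nonzero, and the equations above show that $(v_1,v_2)\ne0$. Thus on $Z$, for large $R$, the quantity $\gamma$ is of exact order $R^{-1/2}$, $t=1/R$, and $S/\delta^2$ is bounded away from zero. By (3.4), with positive absolute constants $C_i$,

$$\frac{\Phi(x_+)}{\Phi(x)}\ge1-\frac{C_1\delta}{\sqrt R}+\frac{\delta^2}{C_2}\ge1-\frac{C_3}R\qquad(x\in Z). \tag{6.3}$$

Suppose that $x_k$ is the first iterate with $F<1/8$. It is balanced, so its first two components are at least $27/64$ and $\Phi(x_k)<1/2$. Let $j$ be the least index such that $\Phi\le2$ at $x_j,\dots,x_k$. No step multiplies $\Phi$ by less than $3/5$, so $\Phi(x_j)\ge6/5$.

The points $x_j,\dots,x_{k-1}$ lie in $Z$, and (6.3) gives $k-j>R/C$. If all radii are at least $C_1C_2/\sqrt R$, then $\Phi$ does not decrease on $Z$, so no such $k$ exists. ∎

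## 7. Componentwise Approximations.

The rules in Sections 5 and 6 were designed to fail. We now consider the natural rules

$$a_i=\phi(x_i)/y_i,\qquad\text{that is,}\qquad w_i=\phi(x_i)\Big/\sum_j\phi(x_j),$$

where $\phi$ is a fixed positive function on $(0,1]$. The Karmarkar approximation is $\phi(s)=1$ and the Taylor approximation is $\phi(s)=s$. We assume that $\phi$ lies strictly on the Karmarkar side of the Taylor approximation, in the sense that

$$\phi(s)/s^\theta\ \text{ is nonincreasing for some }\theta\in[0,1). \tag{7.1}$$

In particular, $\phi(s')\le(s'/s)\phi(s)$ for $s\le s'$. Define

$$\Omega(\varepsilon)=\sup\{\phi(s)/\phi(s'):\ s,s'\in[\varepsilon,1]\}.$$

The extent is at most $n\Omega(\varepsilon)$ at points $x\ge\varepsilon e$. So $\Omega$ measures how fast compactness is lost near the boundary.

We call $\phi$ *polynomial* if there is a constant radius $\delta=\delta(n,\varepsilon)\in(0,1/4]$ with the following property. On every problem (1.1) and from every $x_0\ge\varepsilon e$, the algorithm reaches $c^Tx_k\le\varepsilon c^Tx_0$ within a number of iterations bounded by a fixed polynomial in $n$ and $\log(1/\varepsilon)$.

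**LEMMA 7.1.** *Assume (7.1). There is a constant $C_\phi$ such that, for every $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$, some problem with four variables and some $x_0\ge\varepsilon e/20$ give*

$$c^Tx_k\ge c^Tx_0/4\quad\text{for all }k\le\Omega(\varepsilon)^{1/28}/C_\phi$$

*in either form of the algorithm with constant radius $\delta$.*

*Proof.* Constants in this proof depend only on $\phi$. We may assume that $\Lambda=\sqrt{\Omega(\varepsilon)}/2$ is large. There is $s\in[\varepsilon,1]$ with $\phi(s)\le\phi(1)/\Lambda$ or $\phi(s)\ge\Lambda\phi(1)$. In the first case $s\le1/\Lambda$, and we put $(\alpha,\beta)=(1,8s)$. In the second case we put $(\alpha,\beta)=(s/2,1)$.

For $\zeta\in(0,1/2]$, let the null space of $A$ be spanned by the vectors

$$\big(\alpha(1+\zeta(v-1)),\ \ \alpha(1-\zeta(v-1)),\ \ \beta v,\ \ \beta r\big)^T,\qquad v,r\in\mathbb R.$$

The objective is $x_1+x_2$, and $(0,0,0,1)^T$ is a solution. Each positive feasible point is a multiple of exactly one of the displayed vectors. Consider the points with $v,r\in[1/2,2]$.

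- In the first case, $x_1,x_2\ge1/8$ and $x_3,x_4\in[s,8s]$.
- In the second case, $x_1,x_2\in[s/20,s]$ and $x_3,x_4\ge1/10$.

In both cases (7.1) gives $w_3,w_4\le C/\Lambda$. Put $M=\lfloor(\Lambda/C)^{1/14}\rfloor$ and $\zeta=M^{-4}$, so that $w_3,w_4\le M^{-14}$.

The vectors in $V$ have the form

$$u=u_0e+(\kappa_1\xi_1,\,-\kappa_2\xi_1,\,\xi_1,\,\xi_2)^T,\qquad\kappa_{1,2}=\frac{\zeta v}{1\pm\zeta(v-1)},$$

where $u_0$ is the relative change of the objective. The constraint $w^Tu=0$ reads $u_0=-b^T\xi$, with

$$b=(w_1\kappa_1-w_2\kappa_2+w_3,\ w_4)^T=O(\zeta).$$

Then $\|u\|^2=\xi^T(I+O(\zeta))\xi$, so the solution of (2.1) has $\xi=\delta b/\|b\|+O(\zeta)$. Also $\gamma=|u_0|/\delta=O(\zeta)$. By (3.1), $\lambda>0$, and the two forms agree.

If $v>1$, then $x_1>x_2$, and (7.1) gives

$$\frac{w_1\kappa_1}{w_2\kappa_2}=\frac{\phi(x_1)/x_1}{\phi(x_2)/x_2}\le\Big(\frac{x_2}{x_1}\Big)^{1-\theta}.$$

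The symmetric statement holds if $v<1$. The sum $w_1\kappa_1+w_2\kappa_2$ is of exact order $\zeta$. Hence $w_1\kappa_1-w_2\kappa_2$ has the sign opposite to $\log v$, and its size is at least a constant multiple of $\zeta^2|\log v|$.

Put $\omega=1/(20(M+1)^2)$. If $|\log v|\ge\omega$, this size is at least of order $M^{-10}$, and it dominates $w_3$ and $w_4$. We obtain

$$\log v_+=\log v+\log(1\mp\delta)+O(M^{-4}),\qquad\log r_+=\log r+O(M^{-4}), \tag{7.2}$$

with the upper sign when $v>1$.

Take $r_0=1$, and choose $\log v_0\in[0,1/4]$ so that

$$|\log v_0+i\log(1+\delta)+j\log(1-\delta)|\ge2\omega\qquad(0\le i,j\le M).$$

This is possible because the excluded set has measure at most $1/5$. In $M$ steps the errors in (7.2) add up to $O(M^{-3})<\omega$. By induction, for $k\le M$,

$$\omega\le|\log v_k|\le\log(4/3)+\omega,\qquad|\log r_k|\le\omega.$$

So $v_k$ and $r_k$ stay in $[1/2,2]$, and the objective $2\alpha/(2\alpha+\beta(v+r))$ changes by a factor of at most four. ∎

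**THEOREM 7.2.** *Assume (7.1). For the inequality form, $\phi$ is polynomial if and only if $\Omega(\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$. The condition is also necessary for the equality form.*

*Proof.* Necessity follows from Lemma 7.1 with $\delta=\delta(4,\varepsilon/20)$.

For sufficiency we must keep the iterates away from the boundary. Given $R$, put

$$k_R=\lceil12R\log(1/\varepsilon)\rceil,\qquad\varepsilon'=\varepsilon^2/(n+Rk_R).$$

By hypothesis, $\Omega(\varepsilon')$ is bounded by a polynomial in $\log(1/\varepsilon)$ and $\log R$ when $R\ge n$. We can therefore choose $R$, polynomial in $n$ and $\log(1/\varepsilon)$, with $n\Omega(\varepsilon')\le R$. Let $\delta=1/(4\sqrt R)$.

Consider a step with extent at most $R$. Since $\lambda/R\le\lambda t=z^Td\le\gamma$, (3.1) gives $1\le\lambda+\sqrt n\gamma\le2R\gamma$.

Define $\bar\Phi$ and $\bar z$ like $\Phi$ and $z$, with $x_0$ in place of $x^*$. The derivation of (3.4) acquires one extra term, because $g^T\bar z=c^Tx_0/\bar\Phi(x)$. By Lemma 4.1 the remaining terms do not increase $\bar\Phi$, so

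$$\bar\Phi(x_+)\le\bar\Phi(x)+(\delta/\gamma)c^Tx_0\le\bar\Phi(x)+R\,c^Tx_0.$$

After $k\le k_R$ such steps, $\bar\Phi(x_k)\le(n+Rk_R)c^Tx_0$. If $c^Tx_k>\varepsilon c^Tx_0$, then

$$(x_k)_i\ge(x_0)_i\,c^Tx_k/\bar\Phi(x_k)\ge\varepsilon',$$

so the next step also has extent at most $R$. By induction Theorem 4.2 applies, and the required accuracy is reached within $k_R$ iterations. ∎

**COROLLARY 7.3.** *Let $\phi(s)=s^p$ with $p<1$. In either form, $\phi$ is polynomial if and only if $p=0$.*

*Proof.* Condition (7.1) holds, and $\Omega(\varepsilon)=\varepsilon^{-|p|}$. For $p=0$ we have $\lambda=1$, so the two forms agree. ∎

## 8. General Comments.

Theorem 4.2 confirms the importance that Morshedi and Tapia attached to compactness. Its proof uses no relation between successive approximations, and it does not require them to be tangent to any common surface.

The only obstruction to that theorem is a negative multiplier $\lambda$. Morshedi and Tapia point out that squared-slack methods do not control the signs of multipliers, and their quadratic programming methods take positive parts. The inequality form applies the same correction to the multiplier of the compactification constraint. The need for it is invisible in the Karmarkar algorithm, where $\lambda=1$ at every step.

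Our results have three limitations. They assume that the optimal value is zero. Section 7 concerns constant radii, and (7.1) excludes the powers $p\ge1$, among them the Taylor approximation. Finally, we do not know whether the condition in Theorem 7.2 is sufficient for the equality form when the concentration exceeds five.

## 9. A Historical Overview of Related Search Directions.

The affine-scaling method is due to Dikin (1967). Karmarkar (1984) proved the bound $O(n\log(n/\varepsilon))$ for the weights $e/n$ by means of his potential function. Gonzaga (1989) interpreted that algorithm as scaled steepest descent for the potential on the feasible cone, and Section 3 shares this conical point of view. Anstreicher and Watteyne (1993) gave a family of search directions, for the standard-form variant of the algorithm, which preserves polynomial complexity.

Unequal weights appear in Freund (1993) and in Goffin and Vial (1993). There they are fixed data that define a weighted potential function or a weighted center. In Theorem 4.2 the weights enter only the linearized constraint and may change at every step. We are not aware of an earlier convergence theorem in this setting, or of a threshold such as that of Theorem 5.1.

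Two ingredients of our proofs have earlier sources. The sum $\sum_i x_i^*/x_i$ is one of the Legendre transform coordinates of Bayer and Lagarias (1989), and the first integral (5.7) is an instance of their result that these coordinates straighten affine-scaling trajectories. Monteiro (1991) studied Karmarkar's continuous trajectories through the affine-scaling trajectories of the homogeneous problem. The idea that changing weights can produce a gain around a closed loop is familiar in portfolio theory; see Pal and Wong (2016). The slow return in Stage 3 is the quasi-static device of thermodynamics.

For a recent account of squared-slack variables in optimization, the reader is referred to Ding and Wright (2023).
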